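# Discrete Types from Constrained Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent fits a latent-variable model to unlimited data, as in Samuelson and Steiner (2024), but treats a real-valued trait and its confounder as independent when she updates. She may choose any distribution for the trait. If the trait indexes an exponential family with an atomless statistic, then either her updates are exactly Bayesian or she believes that the trait takes only isolated values. This holds even when the trait is normal and her models include the truth. With two bounded scores and an unrestricted joint distribution of the latent variables, she rejects every positive continuous density, outside a knife-edge case. In the additive normal model we find the sharp worst-case order of the density of her types. On a circle with uniform data and weak confounding, away from transition points, we solve her problem exactly.

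## 1 Introduction

This paper concerns an agent who estimates the distribution of a latent trait from abundant data. She makes one mistake when interpreting an observation: she assesses the trait separately from a second variable that confounds it. Suppose the trait varies continuously in the population. Will she come to believe that it does?

Consider an admissions officer who sees test scores $x=z+y+\varepsilon$, where $z$ is ability, $y$ is coaching and $\varepsilon$ is noise. All three are normal. A Bayesian recognizes that, at a given score, more coaching means less ability. The officer instead forms one belief about each and treats them as independent. Following Samuelson and Steiner (2024), she chooses her model of the population and her updates together, to maximize the fit she is able to compute.

Her constraint is the graph $z\leftarrow x\to y$, the first that Samuelson and Steiner use for illustration. Their deterministic-collapse result is silent about it, because both latent variables lie inside the Markov boundary of $x$. They also work with a finite latent set, so that types are given from the start. Without the constraint, the officer would learn the distribution of ability exactly. With it, one might expect a normal distribution with the wrong variance.

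Instead, she concludes that ability comes in isolated types, however little coaching matters.

To see why, add a ripple of frequency $\omega$ to her distribution of ability. This creates a ripple of some small amplitude $\epsilon$ in the likelihood of scores corrected for coaching, at a cost of order $\epsilon^2$. But the officer can adjust her estimate of each applicant's coaching so as to move the corrected score toward a crest. The gain is of order $\rho^2\omega^2\epsilon^2$, where $\rho^2$ is her residual uncertainty about coaching. Fast ripples are therefore profitable, and a continuum of types permits arbitrarily fast ripples.

Section 2 presents the model and the second-order condition behind this argument. Section 3 proves discreteness for every true process when the trait indexes an exponential family with an atomless statistic. It then turns to a model with bounded scores in which the agent may believe in any dependence between trait and confounder. There we prove the weaker conclusion that she rejects every positive continuous density, unless the true process factorizes in a particular way.

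Section 4 counts the officer's types. On average there are at most $160/\rho$ of them per unit of ability, for any true process with finite variance and entropy, and normal data attain this order. In a circular version with uniform data, the types are equally spaced and about $2\pi$ standard deviations of the confounder apart, provided that this standard deviation is small and its reciprocal is not near an integer. Section 5 discusses earlier work.

## 2 The Model-Fitting Problem

### 2.1 Generative and Recognition Models

The agent observes $x$, drawn from a *true process* $q_0$. The latent variables are a *trait* $z$ in an interval $Z\subseteq\mathbb R$ and a *confounder* $y$. Both $x$ and $y$ take values in Polish spaces. She chooses a *generative model* $p$ from a set $\mathcal P$ and a *recognition model*
$$q(dx,dz,dy)=q_0(dx)\,a_x(dz)\,b_x(dy)\tag{1}$$
to minimize $\mathrm{KL}(q\,\|\,p)$. A *solution* is a minimizer with finite value.

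We write $\nu$ for the distribution of $z$ under $p$ and call the points of its support *types*. The agent is *Bayesian* if $q(\cdot\mid x)=p(\cdot\mid x)$ for $q_0$-almost every $x$.

**Definition 1.** *The set $\mathcal P$ has unconstrained margin in $z$ if, with each $p$, it contains $\nu'(dz)\,p(dx,dy\mid z)$ for every distribution $\nu'$ on $Z$.*

We assume this throughout. It is implied by Samuelson and Steiner's unconstrained margin, which frees the joint distribution of $(z,y)$.

**Example 1** (test scores). Under $p$, we have $x=z+y+\varepsilon$ with independent $z\sim\nu$, $y\sim N(0,\tau^2)$ and $\varepsilon\sim N(0,1)$. The number $\tau>0$ is given and $\nu$ is any distribution on $\mathbb R$. The true process has finite variance and finite differential entropy $\mathrm H(q_0)$. Let $\phi$ be the standard normal density, and put
$$f=\nu*\phi,\qquad \rho^2=\frac{\tau^2}{1+\tau^2}.$$
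If $b_x$ has mean $x-u$ and variance $v$, then maximizing $\mathrm E\ln\phi(x-z-y)-\mathrm{KL}(a_x\|\nu)$ over $a_x$ gives $\ln f(u)-v/2$. The best such $b_x$ is normal with $v=\rho^2$. The least divergence attainable with $\nu$ is therefore $\frac12\ln(1+\tau^2)-\mathrm H(q_0)-F(\nu)$, where
$$F(\nu)=\mathrm E_{q_0}\max_u\Big[\ln f(u)-\frac{(x-u)^2}{2\tau^2}\Big].\tag{2}$$
▲

**Example 2** (two bounded scores). Both $x=(x_1,x_2)$ and $(z,y)$ lie in $[0,1]^2$, and
$$p(dx\mid z,y)=\exp\big(zx_1+yx_2-A(z,y)\big)\,k(x)\,dx,$$
where $A$ is the normalizer. Both $k$ and the density $q_0$ are positive and continuous. The agent may choose any joint distribution of $(z,y)$. ▲

In both examples, the distribution of $x$ identifies the unknown latent distribution. A well-specified agent who is free of (1) thus learns the truth.

**Lemma 1.** *A solution exists in Examples 1 and 2.*

Proofs omitted from the text are in the Appendix.

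### 2.2 A Second-Order Condition

For a bounded function $h(z)$, let $R_h(x)=\int h\,da_x$. Let $\|\cdot\|$ be the norm of $L^2(q)$, and let $\Lambda=\ln(dq/dp)$.

**Lemma 2.** *At a solution, $z$ has distribution $\nu$ under $q$. Moreover, for all bounded real $h(z)$ and $v(x,y)$ with $\mathrm E_q[v\mid x]=0$,*
$$\big|\mathrm E_q[(h-R_h)\,v\,\Lambda]\big|\le\|R_h\|\,\|v\|.\tag{3}$$

*Proof.* The first claim is Samuelson and Steiner's rational-expectations property. By the chain rule, $\nu$ enters the objective only through $\mathrm{KL}(q(z)\|\nu)$.

For (3), we may assume $\int h\,d\nu=0$, since centering $h$ leaves the left side unchanged and weakly reduces $\|R_h\|$. Put $u=h-R_h$. Multiply $\nu$, $a_x$ and $b_x$ by $1+\epsilon h$, $1+\epsilon u$ and $1+\epsilon v$, respectively. For small $|\epsilon|$ the new models are feasible, and their divergence is
$$\mathrm E_q\Big[(1+\epsilon u)(1+\epsilon v)\big(\Lambda+\ln(1+\epsilon u)+\ln(1+\epsilon v)-\ln(1+\epsilon h)\big)\Big].$$
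This is smooth in $\epsilon$ because $\Lambda$ is integrable. Given $x$, the variables $u$ and $v$ are independent and centered. Also $\mathrm E_q[uh]=\|u\|^2$ and $\|h\|^2=\|u\|^2+\|R_h\|^2$. The coefficient of $\epsilon^2$ is thus
$$\mathrm E_q[uv\Lambda]+\tfrac12\|v\|^2+\tfrac12\|R_h\|^2.$$
It must be nonnegative for every real multiple of $v$, which gives (3). □

## 3 Optimal Discreteness

### 3.1 Exponential Families

**Definition 2.** *A generative model is* exponential in $z$ *if $Z$ is open and, for all $z\in Z$,*
$$p(dx,dy\mid z)=e^{zT(x,y)-A(z)}\,k(dx,dy),$$
*where $k$ is a probability measure under which $T$ has no atoms.*

Example 1 has this form, with $T=x-y$ and $A(z)=z^2/2$. So does every nondegenerate jointly normal model in which $z$ is correlated with $(x,y)$. After a shift of $z$, so does the duration model in which $x$ has constant hazard $zy$ and $y>0$ is independent of $z$.

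**Proposition 1** (discrete types). *Let $(p,q)$ be a solution, with $p$ exponential in $z$. Then either the agent is Bayesian, or her types have no accumulation point in $Z$.*

The true process is unrestricted. In Example 1, the Bayesian posterior satisfies (1) only if $\nu$ is a point mass, so every solution has isolated types.

The proposition also applies when $x$ is a linear normal signal and the agent may choose any joint distribution of $(z,y)$. She never chooses a nondegenerate normal one with $z$ correlated with $(x,y)$, unless its posterior happens to satisfy (1).

We first describe the solution. Let $k_x$ be the conditional distribution of $y$ under $k$. Let $\theta(x)$ and $\sigma^2(x)$ be the mean and variance of $T$ under $b_x$, and let $m(x)$ be the mean of $a_x$. Put
$$G(\theta)=\int e^{z\theta-A(z)}\nu(dz),\qquad g_s(\theta)=\frac{e^{s\theta-A(s)}}{G(\theta)}.$$

**Lemma 3.** *Under the hypotheses of Proposition 1, these quantities are finite almost surely, and:*

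*(i) $a_x(dz)=g_z(\theta(x))\,\nu(dz)$ and $b_x\propto e^{m(x)T}k_x$.*

*(ii) $\mathrm E_{q_0}\,g_s(\theta)\le1$ for all $s\in Z$, with equality at the atoms of $\nu$.*

*(iii) For bounded complex $h$, regard $R_h$ as a function of $\theta$. Its derivative satisfies*
$$\|\sigma R_h'\|\le\|R_h\|.\tag{4}$$

*Proof.* For almost every $z$, the divergence of $q(\cdot\mid z)$ from $p(\cdot\mid z)$ is finite, and $|T|$ has an exponential moment under the latter. Hence $T$ is $b_x$-integrable for almost every $x$. Integrability of $\Lambda$ then gives $\mathrm{KL}(b_x\|k_x)<\infty$.

Since $T$ has no atoms, $\theta(x)$ lies in the open interval on which $k(T>\theta)$ and $k(T<\theta)$ are both positive. There, $e^{z\theta-A(z)}$ is at most the reciprocal of the smaller of these probabilities. So $G$ is finite and smooth on that interval.

Integrating $\Lambda$ over $y$ and then over $z$ gives
$$\mathrm{KL}(q\|p)=\mathrm E_{q_0}\big[c(x)-\ln G(\theta)+\mathrm{KL}\big(a_x\,\|\,g_z(\theta)\nu(dz)\big)\big],\tag{5}$$
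where $c(x)$ depends on neither $\nu$ nor $a_x$. This determines $a_x$ and shows that $m(x)$ is finite and lies in $Z$. Integrating over $z$ first shows that $b_x$ minimizes the divergence from the finite measure $e^{m(x)T}k_x$. This proves (i), and $\sigma$ is finite because $Z$ is open.

Next replace $\nu$ by $(1-\epsilon)\nu+\epsilon\delta_s$ and reoptimize $a_x$. By (5), $\mathrm E_{q_0}\ln(1-\epsilon+\epsilon g_s)\le0$. Divide by $\epsilon$ and use Fatou's lemma to obtain the inequality in (ii). Equality at atoms follows from $\int g_z\,\nu(dz)=1$.

By (i), $\Lambda$ equals $-(z-m)(T-\theta)$ plus a function of $x$, and $R_h'=\mathrm{Cov}_q(h,z\mid x)$. Let $h$ be real, let $T_n$ be $T$ clipped to $[-n,n]$, and take
$$v=R_h'\,\mathbb 1_{|R_h'|\le n}\,\big(T_n-\mathrm E_q[T_n\mid x]\big).$$
Since $\mathrm{Cov}(T_n,T\mid x)\ge\mathrm{Var}(T_n\mid x)$, the left side of (3) is at least $\|v\|^2$. Thus $\|v\|\le\|R_h\|$, and Fatou's lemma gives (4). For complex $h$, add the squared inequalities for the real and imaginary parts. □

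*Proof of Proposition 1.* Suppose $\sigma=0$ almost surely. By Lemma 3(i), $q(\cdot\mid x)$ and $p(\cdot\mid x)$ are equivalent and $\Lambda$ depends only on $x$. The agent is then Bayesian.

Otherwise, choose a set $E$ of positive probability on which $m$ is bounded and $\sigma\ge\sigma_0>0$. Suppose the types accumulate at $z^*\in Z$. Choose $\delta>0$ with $z^*\pm3\delta\in Z$. Then $G(\theta)\ge c\,e^{z^*\theta-\delta|\theta|}$ for some $c>0$.

For complex $s$ in the strip $|\mathrm{Re}\,s-z^*|<\delta$, put $e_s=e^{s\theta}/G(\theta)$. We have
$$|e_s|^2\le c^{-1}e^{z^*\theta+3\delta|\theta|}/G(\theta),$$
and the right side is integrable by Lemma 3(ii). Hence
$$J(s)=\big(e_s,\ \sigma_0\mathbb 1_E\,(s-m)\,e_s\big)$$
is a holomorphic map from the strip to $L^2(q_0)\times L^2(q_0)$.

Let $V$ be the closure of the linear space of pairs $(R_h,\sigma_0\mathbb 1_ER_h')$. By (4), in every element of $V$ the second coordinate has norm at most that of the first.

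The $\nu$-average of $J$ over a small interval $I$ is such a pair, with $h=e^{A}\mathbb 1_I/\nu(I)$. So $J(s)\in V$ for every type $s$ in the strip. The projection of $J$ onto $V^\perp$ therefore has accumulating zeros, and it vanishes identically. Taking $s=z^*+i\omega$ gives
$$|\omega|\,\sigma_0\,\|\mathbb 1_Ee_{z^*}\|\le\|e_{z^*}\|$$
for every real $\omega$, a contradiction. □

### 3.2 Arbitrary Dependence

The agent of Example 2 can shape the dependence between $z$ and $y$ at will, so her model need not be exponential in $z$. One might expect this freedom to let her retain a smooth population.

**Proposition 2** (no positive continuous density). *Let $(p,q)$ be a solution in Example 2.*

*(a) Suppose $p(dz,dy)=e^{W(z,y)+A(z,y)}\nu_1(dz)\nu_2(dy)$ for a continuous $W$ and probability measures $\nu_1,\nu_2$. Then the types fall into finitely many classes $S$ such that $W$ is additively separable on each $S\times\operatorname{supp}\nu_2$.*

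*(b) Unless $q_0(x)/k(x)$ is a function of $x_1$ times a function of $x_2$, the distribution $p(dz,dy)$ does not have a positive continuous density on $[0,1]^2$.*

The function $W$ is the interaction between $z$ and $y$ in the Bayesian posterior. Within each class in (a), the agent's model thus contains no confounding. If $W$ is strictly supermodular and $y$ is not degenerate, each class is a single point and she has finitely many types.

The proof needs a different idea, since $W$ need not extend to complex $z$. We use (3) to show that multiplication by the interaction is a bounded operator. A compactness argument then places the graph of the interaction inside a complex analytic set that is bounded in one coordinate. By Liouville's theorem, that coordinate is constant on each component.

## 4 The Number of Types

Return to Example 1. Partition $\mathbb R$ into half-open cells of length $1/\rho$, one of them centered at zero. Let $N(I)$ be the number of types in cell $I$. Then
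$$\bar N=\sum_I\nu(I)\,N(I)$$
is the expected number of types in the cell of a random applicant.

**Proposition 3** (sharp order). *In Example 1:*

*(a) Every solution has $\bar N\le160/\rho^2$, for every $\tau$ and every true process.*

*(b) There is $c>0$ such that, for all small $\tau$ and $q_0=N\big(0,(1+\tau^4)^2/\tau^2\big)$, every solution has $\bar N\ge c/\rho^2$.*

The agent in (b) is well specified. Part (a) refines the argument for Proposition 1: enough types in one cell can imitate a ripple of frequency $2/\rho$. For (b), we show that the optimal $f$ is exponentially close to a normal density, which requires many types.

**Example 3** (circle). The trait $z\in[0,2\pi)$ is a direction, and the agent sees $z+y+\varepsilon$ modulo $2\pi$, with $y$ and $\varepsilon$ as in Example 1. She infers the pair consisting of $z$ and the number of full turns separately from $y$. The true trait is uniform, and hence so is $q_0$. Up to a constant, her objective is (2) with
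$$f(u)=\sum_{k\in\mathbb Z}\hat\nu_k\,e^{-k^2/2}e^{iku},\qquad\hat\nu_k=\int e^{-ikz}\nu(dz).$$
▲

**Proposition 4** (exact solution). *Fix $\alpha\in(0,1/2)$. Let $\tau$ be sufficiently small, with $1/\tau$ at distance at least $\alpha$ from the integers. Then $\nu$ is optimal in Example 3 if and only if it is uniform on $\lceil1/\tau\rceil$ equally spaced points.*

The data single out no direction. Two such agents agree on the number of types but may disagree about where every one of them lies.

**Remark 1.** The gain from types in Proposition 4 is exponentially small in $1/\tau^2$. Under strong confounding it can be large. Take a normal $q_0$ in Example 1 and let its variance diverge. By (2), the divergence achieved by the best normal $\nu$ tends to $\frac12\ln(1+\tau^2)$. The agent could instead set $z$ equal to $x$ rounded to a grid of width $\sqrt{12(1+\tau^2)}$, and update $y$ by Bayes' rule given $(x,z)$. Her divergence then tends to $\frac12\ln(2\pi e/12)\approx0.18$, the quantization loss of Gish and Pierce (1968), for every $\tau$. ■

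## 5 Literature

The model-fitting problem, the unconstrained margin and the rational-expectations property are due to Samuelson and Steiner (2024). Their Section 5 bounds the number of latent values under posterior-separable constraints, by the number of observable values or of primitive distributions. Both numbers are infinite here, and (1) is not posterior separable.

Discrete solutions are familiar from two other sources. The first is a finite sample. Nonparametric maximum likelihood produces a discrete mixing distribution (Lindsay, 1983; Heckman and Singer, 1984), often with few atoms (Polyanskiy and Wu, 2020). That estimate nevertheless converges to the truth (Kiefer and Wolfowitz, 1956). Our agent's sample is already infinite.

The second source is rate-distortion theory and rational inattention (Fix, 1978; Rose, 1994; Jung et al., 2019). Those papers apply the identity theorem to a first-order condition like Lemma 3(ii). In estimation terms, their argument requires the true process to lie outside the model. We borrow the identity theorem but apply it to a second-order condition, which restricts well-specified agents too.

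Mean-field approximations are known to bias parameter estimates (Turner and Sahani, 2011), to find spurious structure in topic models (Ghorbani et al., 2019), and to discard modes of a fixed target (Sheng et al., 2025). Mukherjee et al. (2023) study mean-field estimation of a nonparametric prior in regression, the closest statistical setting to ours. They prove consistency under conditions that make the approximation asymptotically accurate. We describe the fitted prior when the approximation error persists. The calculation in Lemma 2 is related to the linear-response analysis of Giordano et al. (2018).

The failure of the normal solution in a normal environment recalls Witsenhausen (1968), and (2) resembles the transport formulation of his problem in Wu and Verdú (2011). The optimal control there is strictly increasing, so its distribution has no atoms.

In economics, categories have been derived from a limit on their number (Fryer and Jackson, 2008) and from sampling error (Mohlin, 2014). Jin (2026) studies whether a Bayesian learns the number of types when the population has finitely many. Our agent has no limit on categories, no sampling error, and possibly no types to find.

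## 6 Discussion

A constraint on updating that says nothing about categories can produce a belief in them. The belief survives unlimited data. In the normal and circular examples, the fineness of the categories is governed by uncertainty about a different variable, the confounder.

The results also bear on empirical work. A researcher who combines mean-field inference with a flexible distribution of heterogeneity may find latent classes that come from the approximation.

Our treatment of arbitrary dependence is partial. Proposition 2 requires bounded scores, and it does not exclude densities that vanish or are discontinuous. We have not proved that a non-Bayesian agent with a fully unconstrained joint margin must choose a singular distribution.

## A Proofs

Below, $c$ and $C$ denote positive constants whose values may change.

### Proof of Lemma 1

Let $\ell(x,z,y)=-\ln p(x\mid z,y)$, which is continuous and bounded below. For a distribution $\eta$ of $(z,y)$, define
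$$\Phi(\eta,x)=\inf_r\Big[\int\ell\,dr+\mathrm{KL}(r\|\eta)\Big],$$
where $r$ ranges over product distributions.

The bracket is jointly lower semicontinuous, and product distributions form a weakly closed set. Distributions at bounded divergence from a tight family are tight. Hence the infimum is attained and $\Phi$ is lower semicontinuous. The minimizers form a Borel set with compact sections, so they admit a Borel selection in $x$.

The value of $\eta$ is therefore $\mathrm E_{q_0}\Phi(\eta,x)-\mathrm H(q_0)$. It is lower semicontinuous by Fatou's lemma, and finite when $z$ is degenerate.

In Example 2, the set of $\eta$ is compact. In Example 1, take a minimizing sequence with $\nu=q(z)$. Along it, $\mathrm E_q(x-z-y)^2$ and $\mathrm{KL}(q(y)\|p(y))$ are bounded, while the law of $x$ is fixed. So the laws of $z$ are tight, and a subsequence converges. □

### Proof of Proposition 2

Absorb a continuous function of $z$ into $\nu_1$ so that $\int W(z,y)\,\nu_2(dy)=0$. Write $W_y=W(\cdot,y)$. Optimizing each factor of (1) separately gives, for almost every $x$,
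$$a_x(dz)=\frac1{D(x)}\exp\Big(zx_1+\int W_y(z)\,b_x(dy)\Big)\nu_1(dz),\qquad b_x(dy)=\beta_x(y)\,\nu_2(dy),$$
where $D$ and $\beta$ are bounded away from zero and infinity.

*Step 1: multiplication by $W$ is bounded.* The function $\Lambda$ equals $-W$ plus bounded functions of $(x,z)$ and of $(x,y)$. For real $h$, put
$$U(x,y)=R_{hW_y}(x)-R_h(x)R_{W_y}(x).$$
Taking $v=U-\int U\,db_x$ in (3) gives $\mathrm E_{q_0}\mathrm{Var}_{b_x}U\le\|R_h\|^2$. Since $\int U\,d\nu_2=0$, we have $\mathrm{Var}_{b_x}U\ge c\int U^2d\nu_2$. As $W$ is bounded, there is a constant $M$ such that, for all bounded complex $h$,
$$\int\|R_{hW_y}\|^2\,\nu_2(dy)\le M^2\|R_h\|^2.\tag{6}$$
For $\mathbf y=(y_1,\dots,y_n)$, write $W_{\mathbf y}=W_{y_1}\cdots W_{y_n}$. Iterating (6) gives
$$\int\|R_{hW_{\mathbf y}}\|^2\,d\nu_2^n\le M^{2n}\|R_h\|^2.\tag{7}$$

*Step 2: compactness.* Let $L_h(t)=\int h(z)e^{zt}\nu_1(dz)$. Expanding the exponential in $a_x$ yields
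$$L_h(x_1)=D(x)\sum_n\frac{(-1)^n}{n!}\int R_{hW_{\mathbf y}}(x)\,db_x^n,\qquad R_h(x)=\frac1{D(x)}\sum_n\frac1{n!}\int L_{hW_{\mathbf y}}(x_1)\,db_x^n.$$
The first identity, (7) and the lower bound on $q_0$ give $\|L_h\|_{L^2[0,1]}\le C\|R_h\|$. Since $L_h'=L_{zh}$, it follows that $\sup_{[0,1]}|L_h|\le C(\|R_h\|+\|R_{zh}\|)$. Apply this bound to each term of the second identity, and use (7) for both $h$ and $zh$. Outside a fixed null set,
$$|R_h(x)|\le C\big(\|R_h\|+\|R_{zh}\|\big).\tag{8}$$

Let $\mathcal G$ be the closure of the pairs $(R_h,R_{zh})$ in $L^2(q_0)\times L^2(q_0)$, with coordinate maps $P_1$ and $P_2$. By (8), every orthonormal basis $(\xi_i)$ of $\mathcal G$ satisfies $\sum_i|P_1\xi_i(x)|^2\le C$ almost everywhere. So $P_1$ is Hilbert–Schmidt, and hence compact.

*Step 3: an analytic set.* Fix a real $g\in L^2(\nu_2)$ and put $w=\int W_y\,g(y)\,\nu_2(dy)$. By (6), the rule $B(R_h,R_{zh})=R_{wh}$ extends to an operator on $\mathcal G$ with $\|B\xi\|\le M'\|P_1\xi\|$, for some $M'$. For $(s,t)\in\mathbb C^2$ define
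$$\mathcal T(s,t)=(P_2-sP_1,\ B-tP_1),$$
and let $\Sigma$ be the set where $\mathcal T$ is not injective.

A nonzero $\xi$ in the kernel has $P_1\xi\ne0$. Hence $|t|\le M'$ on $\Sigma$.

Let $s$ be a type, and let $h$ run through $\nu_1$-normalized indicators of shrinking neighborhoods of $s$. Then $R_h$ converges uniformly to the positive function $F_s(x)=(da_x/d\nu_1)(s)$. Likewise $R_{zh}\to sF_s$ and $R_{wh}\to w(s)F_s$. Hence $(s,w(s))\in\Sigma$.

To see that $\Sigma$ is analytic, note that
$$\|\xi\|\le\|\mathcal T\xi\|+(1+|s|)\|P_1\xi\|.$$
Since $P_1$ is compact, each $\mathcal T_0=\mathcal T(s_0,t_0)$ has closed range and a finite-dimensional kernel $\mathcal N$. Let $\Pi$ be the projection onto $\mathcal N$, and choose a bounded $\mathcal S$ with $\Pi+\mathcal S\mathcal T_0$ equal to the identity. Near $(s_0,t_0)$, the operator $\Pi+\mathcal S\mathcal T$ is invertible and maps the kernel of $\mathcal T$ into $\mathcal N$. So $\Sigma$ is locally the set where the restriction of $\mathcal T(\Pi+\mathcal S\mathcal T)^{-1}$ to $\mathcal N$ is not injective. This is the common zero set of its maximal minors, which are holomorphic.

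*Step 4: conclusion.* We use three standard facts (Chirka, 1989):

- The common zero set of any family of holomorphic functions is analytic.
- An analytic set is a locally finite union of irreducible components.
- An analytic curve in $\mathbb C^2$ that projects properly to the $s$-axis is the zero set of a monic polynomial in $t$ with entire coefficients.

Because $t$ is bounded on $\Sigma$, each component is a point or such a curve. For a curve, the coefficients are bounded and hence constant. So $t$ is constant on each component. Only finitely many components meet the compact graph of $w$, and thus $w$ takes finitely many values on the types.

Suppose that $z\mapsto W(z,\cdot)\in L^2(\nu_2)$ took infinitely many values on the types. By Baire's theorem, some $g$ would separate a countable infinity of them, a contradiction. Together with the continuity of $W$, this proves (a).

For (b), suppose the density is positive and continuous. Then (a) applies with full supports. The map $z\mapsto W(z,\cdot)$ is continuous and takes finitely many values, so it is constant. Thus $p(x)/k(x)$ factorizes. The Bayesian posterior satisfies (1), so the agent is Bayesian.

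Because the joint margin is free, $q(z,y)=p(z,y)$, as in Lemma 2. Consequently,
$$\int\Big(\frac{q_0(x)}{p(x)}-1\Big)k(x)\,e^{zx_1+yx_2}dx=0\quad\text{for all }(z,y)\in[0,1]^2.$$
Uniqueness of Laplace transforms gives $q_0(x)=p(x)$, so $q_0/k$ factorizes. □

### Proof of Proposition 3(a)

Here $\sigma=\rho$. Put $L=1/\rho>1$ and let $\mu$ be the law of $\theta$. Take a cell $I$ with $N\ge1$ types, finitely many by Proposition 1. Let $a$ be the heaviest, write the types as $a+t_1,\dots,a+t_N$, and put $d=\theta-a$.

Interpolate $s\mapsto e^{sd}$ at $t_1,\dots,t_N$ by a polynomial of degree less than $N$, and evaluate it at $s=2iL$. The result has the form $E(d)=\sum_jc_je^{t_jd}$.

By the Hermite–Genocchi formula, an interpolation error is at most $\prod_j|2iL-t_j|\le(3L)^N$ times the largest modulus of the $N$th derivative on the convex hull of these points, divided by $N!$. Apply this to $e^{sd}$ and to $se^{sd}$, and use $u^n/n!\le2^{-n}e^{2u}$ for $u\ge 0$:
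$$|E-e^{2iLd}|\le2^{-N}e^{7L|d|},\qquad|E'-2iLe^{2iLd}|\le8L\,2^{-N}e^{7L|d|}.\tag{9}$$

By Lemma 3(ii), $g_a\mu$ is a probability measure with
$$\int e^{td}g_a\,d\mu=e^{t^2/2}\int g_{a+t}\,d\mu\le e^{t^2/2}.\tag{10}$$
Let $\tilde\mu$ be the probability measure proportional to $g_a^2\mu$, and put $r=\nu\{a\}\int g_a^2\,d\mu$. Since $\nu\{a\}g_a\le1$, we have $\tilde\mu\le g_a\mu/r$. The two errors in (9) therefore have $L^2(\tilde\mu)$ norms at most $\eta$ and $8L\eta$, where
$$\eta^2=2\cdot4^{-N}e^{98L^2}/r.$$

The function $R=g_aE$ is a linear combination of the $g_{a+t_j}$, so it equals some $R_h$. Also $\mathrm{Im}(R'\bar R)=g_a^2\,\mathrm{Im}(E'\bar E)$. By (4) and the Cauchy–Schwarz inequality,
$$\rho\int\mathrm{Im}(E'\bar E)\,d\tilde\mu\le\int|E|^2d\tilde\mu.$$
Hence $2-2\eta-8\eta(1+\eta)\le(1+\eta)^2$, which forces $\eta>1/20$. That is, $4^N<800\,e^{98L^2}/r$.

It remains to bound $r$. By (10), $\int d^2g_a\,d\mu\le1$, so $g_a\mu$ gives mass at least $3/4$ to $|d|\le2$. Let $I^+$ be the union of $I$ and the two cells on each side. Cauchy–Schwarz gives $\mu(I^+)\int g_a^2\,d\mu\ge9/16$, and so $r\ge\nu(I)/(2N\mu(I^+))$. Using $N\le2^N$, we obtain
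$$N\ln2\le98L^2+\ln1600+\ln\frac{\mu(I^+)}{\nu(I)}.$$
Average over cells with weights $\nu(I)$. By Jensen's inequality, the last term contributes at most $\ln\sum_I\mu(I^+)=\ln5$. Thus $\bar N\le(98L^2+\ln8000)/\ln2\le160L^2$. □

### Proof of Proposition 3(b)

Write $\lambda=\tau^2$. Let $\gamma$ be the $N(0,1/\lambda)$ density, so that $\gamma=\nu_0*\phi$ for $\nu_0=N(0,1/\lambda-1)$. Let $\nu$ be optimal, and put
$$\Delta=f-\gamma,\quad R=\Delta/\gamma,\quad r=\ln(1+R),\quad\Phi=R-r,\quad K=\mathrm E_\gamma\Phi=\mathrm{KL}(\gamma\|f).$$
The divergence $K$ is finite because $f(u)$ is bounded below by a multiple of $e^{-u^2}$. We first show that $K\le e^{-c/\lambda}$.

*Step 1: using optimality.* Write $x=(1+\lambda^2)w$, so that $w\sim\gamma$. The quadratic $\ln\gamma(u)-(x-u)^2/2\lambda$ peaks at $u=w$ and has curvature at least $1/\lambda$. Hence $F(\nu)\ge F(\nu_0)$ implies
$$K\le\mathrm E_\gamma\Gamma,\qquad\Gamma(w)=\sup_t\big[r(w+t)-r(w)-t^2/2\lambda\big].$$

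Jensen's inequality, applied to the posterior mean of $e^{(z-u)^2/2}$, gives $(f'/f)^2\le-2\ln f$, as in Jiang and Zhang (2009). So $B(u)=\sqrt{-2\ln f(u)}+\lambda|u|$ is 2-Lipschitz and bounds $|r'|$. For $\lambda\le1/4$, the bracket in $\Gamma$ is at most $B(w)|t|-t^2/4\lambda$. Thus $\Gamma\le\lambda B^2$, and only $|t|\le4\lambda B(w)$ matters. Since $-r\le\Phi+1$,
$$B^2\le4\Phi+4+4\lambda u^2+2\ln(2\pi/\lambda).\tag{11}$$

Fix $\delta\in(0,1)$. Put $L=\delta/\tau$, $U=\{|u|\le\delta/4\lambda\}$ and $U'=U+[-1,1]$. Call a quantity *negligible* if it is $O(e^{-c/\lambda})$ as $\lambda\to0$, where $c$ may depend on $\delta$. The constants $C$ in Steps 1 and 2 do not depend on $\delta$. We split $\mathrm E_\gamma\Gamma$ into three parts.

- By (11), points outside $U$ contribute at most $4\lambda K$ plus a negligible term.
- On $U$, (11) gives $B^2\le4\Phi+L^2/2$ for small $\lambda$. So points of $U$ with $B>L$ contribute at most $8\lambda K$.
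- At the remaining points, only $|t|\le1$ matters, and there $|r'(w+t)|\le2L$. With $M=\min(|r'|,2L)\mathbb 1_{U'}$, we have $\Gamma(w)\le\int_{-1}^1(M(w+t)-|t|/\lambda)^+dt$. Since $\gamma(w)\le e\,\gamma(w+t)$, these points contribute at most $e\lambda\,\mathrm E_\gamma M^2$.

Therefore
$$K\le12\lambda K+e\lambda\,\mathrm E_\gamma M^2+\text{negligible}.\tag{12}$$

*Step 2: bounding $M$.* Fix a real Schwartz function $S$ whose Fourier transform equals one on $[-2,2]$. Put $\chi(t)=LS(Lt)e^{-t^2/2}$. Then $\int|\chi'(t)|e^{|t|}dt\le CL$. The transform $\hat\chi$ is the convolution of $\hat S(\cdot/L)$ with $\phi$. It is therefore bounded, and within $Ce^{-L^2/2}$ of one on $[-L,L]$.

Since $|\hat\Delta(\omega)|\le2e^{-\omega^2/2}$, Fourier inversion gives $\sup|\Delta'-\chi'*\Delta|\le Ce^{-L^2/2}$. On $U'$ we have $1/\gamma\le C\tau^{-1}e^{L^2/32}$, so this error remains negligible after division by $\gamma$.

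Let $\Psi(t)=\sqrt{1+t^2}-1$. This function is convex and comparable to $\min(t^2,|t|)$. It satisfies $\Psi(R)\le C\Phi$ and $\Psi(bt)\le\max(b,b^2)\Psi(t)$ for $b>0$.

At points of $U'$ with $|R|\le1/2$, we have $|r'|\le2|\Delta'|/\gamma+2|R|$. At the other points, $M^2\le CL^2\Psi(R)$. So on $U'$,
$$M^2\le CL^2\Big[\Psi(R)+\Psi\Big(\frac{\chi'*\Delta}{L\gamma}\Big)\Big]+\text{negligible}.$$
For $u\in U'$ we have $\gamma(u-t)/\gamma(u)\le e^{|t|}$. Jensen's inequality then gives
$$\gamma(u)\,\Psi\Big(\frac{(\chi'*\Delta)(u)}{L\gamma(u)}\Big)\le\frac CL\int|\chi'(t)|\,e^{|t|}\,\Psi(R(u-t))\,\gamma(u-t)\,dt.$$
Integrating over $U'$ shows that $\mathrm E_\gamma M^2\le CL^2K+\text{negligible}$. By (12),
$$K\le(12\lambda+C\delta^2)K+\text{negligible}.$$
Choosing $\delta$ small proves that $K$ is negligible.

*Step 3: counting.* By Pinsker's inequality, $\int|\Delta|\le e^{-c_0/\lambda}$ for some $c_0>0$. Rescale to $\zeta=\tau z$. After division by $\hat\phi$, the characteristic functions of $\zeta$ under $\nu$ and $\nu_0$ differ by at most $e^{-c_0/2\lambda}$ at frequencies up to $\sqrt{c_0}/\lambda$. In particular, $\zeta$ converges in law to $N(0,1)$ under $\nu$, so the central cell has probability bounded away from zero.

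Let $\zeta_1,\dots,\zeta_N$ be the rescaled types in that cell. All other types have $|\zeta|\ge1/2$. With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, define
$$H(\zeta)=(\operatorname{sinc}\zeta)^{2n}\prod_{j=1}^N\sin^2\frac{\zeta-\zeta_j}2.$$
This is the Fourier transform of a measure of total variation at most one, supported on $[-N-2n,N+2n]$.

We have $\mathrm E_\nu H\le(\operatorname{sinc}\frac12)^{2n}$. Jensen's inequality on $[-\frac14,\frac14]$ and the integrability of $\ln\sin^2$ give $\mathrm E_{\nu_0}H\ge c^{N+1}(\operatorname{sinc}\frac14)^{2n}$. Take $n$ to be a large fixed multiple of $N+1$. The two expectations then differ by at least $e^{-C(N+1)}$.

Hence either $N+2n>\sqrt{c_0}/\lambda$ or $e^{-C(N+1)}\le e^{-c_0/2\lambda}$. In both cases $N\ge c/\lambda$ for small $\lambda$. □

### Proof of Proposition 4

Write $\lambda=\tau^2$ and $\psi=\ln f$, and let $\langle\cdot\rangle$ denote the average over the circle. Uniformly in $\nu$, the function $f$ is bounded away from zero, and $f$, $f'$ and $f''$ are bounded. For small $\lambda$, the maximizer in (2) is thus unique and solves $x=u-\lambda\psi'(u)$. Changing variables from $x$ to $u$ gives
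$$F=\big\langle(\psi-\tfrac\lambda2\psi'^2)(1-\lambda\psi'')\big\rangle=\big\langle\psi+\tfrac\lambda2\psi'^2\big\rangle.\tag{13}$$
This is weakly continuous in $\nu$, so a maximizer $\nu$ exists. It has $F(\nu)\ge0$, the value of the uniform distribution.

*Step 1: $f$ is close to one.* Put $R=f-1$. By (13), $0\le-c\langle R^2\rangle+C\lambda\langle R'^2\rangle$. Splitting the Fourier series at $k^2=c/(2C\lambda)$ shows that $\langle R^2\rangle$ is exponentially small in $1/\lambda$. The $k$th coefficient of $R$ has modulus at most $\langle R^2\rangle^{1/4}e^{-k^2/4}$. So $R$, $R'$ and $R''$ are uniformly exponentially small.

*Step 2: comparison with the grid.* Let $N=\lceil1/\tau\rceil$. Let $\nu^*$ be uniform on the multiples of $2\pi/N$, with corresponding $f^*$ and $\psi^*$. Rotate $\nu$ so that $\hat\nu_N\ge0$, and put
$$d_k=\hat\nu_k-\hat\nu_k^*,\quad\beta=1-\hat\nu_N\in[0,1],\quad S=\sum_{k=1}^{N-1}|d_k|^2,\quad\delta=e^{-N^2/2},\quad g=\lambda N^2-1\ge2\alpha\tau.$$
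The first two derivatives of (13) in the direction $\xi=f-f^*$ are
$$\big\langle(1-\lambda\psi'')\,\xi/f\big\rangle\quad\text{and}\quad\big\langle\lambda((\xi/f)')^2-(1-\lambda\psi'')(\xi/f)^2\big\rangle.$$
The whole segment from $f^*$ to $f$ is exponentially close to one in $C^2$. Taylor's formula therefore gives
$$F(\nu)-F(\nu^*)\le\langle V\xi\rangle+\sum_{k\ge1}(\lambda k^2-1+\eta k^2)\,e^{-k^2}|d_k|^2,\tag{14}$$
where $0\le\eta\le e^{-c/\lambda}$ and
$$V=\frac{1-\lambda(\psi^*)''}{f^*}=1+2\delta g\cos Nu+O(\delta^2).$$

The function $V$ is even with period $2\pi/N$, and $|\mathrm{Re}\,d_{jN}|=\int(1-\cos jNz)\,d\nu\le j^2\beta$. Hence
$$\langle V\xi\rangle=-2\delta^2g\beta+O(\delta^3\beta).$$
The sum in (14) has three parts.

- The term $k=N$ is at most $(g+o(\tau))\delta^2\beta$.
- For $k<N$, we have $\lambda k^2-1\le-\alpha\tau$. These terms total at most $-(\alpha\tau-o(\tau))\delta^2S$.
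- For $k=jN+l>N$ with $0\le l<N$, we have $|d_k|\le|d_l|+\int|e^{ijNz}-1|\,d\nu\le|d_l|+j\sqrt{2\beta}$. These terms total at most $CN^4e^{-2N}\delta^2(S+\beta)$.

Adding up,
$$0\le F(\nu)-F(\nu^*)\le-\big(\alpha\tau-o(\tau)\big)\,\delta^2\,(\beta+S).$$
So $\beta=S=0$. By the last of the three bounds, every $d_k$ then vanishes, and $\nu=\nu^*$. All rotations of $\nu^*$ have the same value, which completes the proof. □
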